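# The Price of Stateless Clients: An Upload–Download Threshold for Strongly Convex Federated Learning with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device Federated Learning (FL), clients keep nothing between rounds, so algorithms such as FedGBO replace client-side control variates with a global optimiser that is downloaded with the model. We ask when any such scheme can remove the error caused by sampling non-IID clients.

Each of $N$ clients joins each of $T$ rounds independently with probability $p$, and draws $K$ noisy gradients of a smooth, $\mu$-strongly convex loss on $\mathbb R^d$. The server has unlimited memory and learns who took part. A round allows $M_u$ bits of aggregated upload, $M_b$ bits broadcast before the participants are known, and $M_c$ bits sent to them afterwards. Put $\omega=T(M_u/d+pM_b+M_c)/N$.

Fix $K$ and the problem constants, including heterogeneity $G>0$ and gradient noise $\sigma>0$. Let $N\to\infty$ with $p\to0$, $pN\ge1$ and $pT\ge\ln N$, with room for two model vectors in each upload and broadcast. We prove that the minimax squared error, multiplied by $\mu^2pNT$, tends to $G^2+\sigma^2/K$ if $\omega\to0$. It tends to the stateful value $\sigma^2/K$ if $\omega/\ln(dNT)\to\infty$. The lower bound covers arbitrary nonlinear and adaptive encodings. The case of exact gradients remains open.

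## 1 Introduction

Federated Learning trains a shared model on data that stays with its owners [2], [3]. Three features of the cross-device scenario shape its algorithms:

- **Random participation:** Only a small cohort is available in each round. Because client data is non-IID, the random cohort adds error on top of the minibatch noise.
- **Stateless clients:** A device cannot be relied upon to store anything until its next round.
- **Restricted communication:** Messages are about as large as the model, and secure aggregation [4] shows the server only a combination of the uploads.

SCAFFOLD [5] removes the client-sampling error, but stores a control variate on every client. Mills et al. [1] reject this design for the cross-device scenario. Their FedGBO algorithm keeps a single global optimiser, and accepts a larger download in order to keep the upload small.

Their design raises a question that the analysis of one algorithm cannot settle. Can global state substitute for client state, and how much upload or download does that take? If no client ever returns, client state is useless. We therefore study the regime in which every client returns many times.

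We answer the question for smooth, strongly convex losses with noisy gradients. The three channels in Table 1 combine into one budget $\Phi$. For fixed problem constants, the sampling error disappears after about $N/\Phi$ rounds, and no sooner.

**Table 1.** The value of each channel. $S=pN$ is the mean cohort size.

| Channel | Bits per round | Contribution to $\Phi$ | $N$ divided by this contribution |
|---|---|---|---|
| Aggregated upload | $M_u$ | $M_u/d$ | $Nd/M_u$ |
| Broadcast, fixed before the cohort is known | $M_b$ | $pM_b$ | $N^2/(SM_b)$ |
| Targeted download, fixed afterwards | $M_c$ | $M_c$ | $N/M_c$ |

We make three contributions, under Assumptions 1–4 of Section 4.

1. We prove a finite-sample lower bound for every stateless protocol, whatever the server stores or computes (Theorem 1). It contains the full sampling term when $T\Phi/N$ is small compared with $\sigma^2/(KG^2)$.
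2. We give an algorithm, FedTally, that can use any one of the three channels. For fixed problem constants and a growing population, it matches the threshold up to a logarithm. This gives the exact leading constant of the minimax error on both sides of the threshold (Theorem 2).
3. Below the threshold, FedGBO with momentum-SGD (SGDm) and a decaying learning rate attains the minimax constant, provided that $S\ln^2T=o(T)$ (Theorem 3).

Section 2 reviews earlier work. Section 3 defines the protocols and FedTally, Section 4 states and discusses the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

SCAFFOLD [5] and FedDyn [6] correct for heterogeneity using vectors stored on clients. MIFA [7] and FedVARP [8] keep one vector per client on the server, which requires individual uploads. FedGBO [1], Mime [9] and FedCM [10] use only global statistics. Global momentum removes heterogeneity assumptions under full participation [11], and a modified momentum does so under cyclic participation [12]. For random partial participation, [11] returns to client-side control variates.

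The closest negative results restrict the algorithm, its knowledge or its memory. Zaccone et al. [13] show that classical momentum remains sensitive to heterogeneity under cyclic participation. When the indices of a finite sum are hidden, high accuracy takes about $N^2$ samples [14], [15]. Raz and Zhan [16] and Dinur [17] prove time–space lower bounds for computing Boolean functions from randomly indexed samples. None of these applies to an unrestricted server that knows the indices and remembers everything.

Lower bounds for estimation under communication limits [18], [19] concern data drawn from a common distribution. Here every client has its own persistent parameter, and only their average is wanted. We use the van Trees method [20] and the bound of Barnes, Han and Özgür [19] on the trace of the Fisher information in a short message. Our new ingredients are a test direction built from the participation history, and a bound on how much of that direction the downloads can convey.

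FedTally uses the signed buckets of CountSketch [21] and a feedback rule in the spirit of error compensation [22]. Weights computed from participation histories appear in [23], where they correct unequal availability. Our upload variant is related to Jacobian sketching [24].

## 3 The FedTally Algorithm

### 3.1 Stateless Protocols

Client $i$ has loss $f_i$, and the objective is $F=\frac1N\sum_if_i$. All parties know the round number and may share random bits. A round of a *stateless protocol* has four steps.

1. The server chooses a broadcast $b_t\in\{0,1\}^{M_b}$ from its history.
2. Each client joins the cohort $\mathcal S_t$ with probability $p$, independently of everything else. The server learns $\mathcal S_t$.
3. The server sends the cohort a targeted message $c_t\in\{0,1\}^{M_c}$. The budget $M_c$ is the total for the cohort.
4. Each member draws up to $K$ stochastic gradients of its loss, at adaptively chosen points. The members may pool their information, including their identities. They return one message $U_t\in\{0,1\}^{M_u}$ and then forget everything.

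After $T$ rounds, the server outputs any measurable function $\hat x$ of its history. Summing quantised models is one instance of step 4. We write $A_{t,i}=\mathbf 1\{i\in\mathcal S_t\}$ and

$$S=pN,\qquad J=pT,\qquad \Phi=\frac{M_u}{d}+pM_b+M_c,\qquad \omega=\frac{T\Phi}{N}.$$

Thus $J$ is the mean number of visits by a client.

### 3.2 Algorithm Design

The core of FedTally estimates $\nabla F(x)$ over $r$ rounds at a fixed model $x$. A tally $\Delta_i$ records how much weight client $i$ has received beyond its fair share. The clients are split into $m$ buckets of size at most $\lceil N/m\rceil$. Table 2 specifies the set $\mathcal C(i)$ and the number $n$ for each variant.

**Algorithm 1: tallied gradient estimate**

Set $\Delta_i=0$ for all $i$. For $t=0,\dots,r-1$:

1. Draw independent, uniform, shared signs $\varepsilon_i\in\{\pm1\}$. Put $h_t=2n+p(r-t)$ and $\kappa_t=2/h_t$.
2. Each $i\in\mathcal S_t$ computes the mean $g_{t,i}$ of $K$ stochastic gradients at $x$.
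3. Define $\hat\Delta_i=\varepsilon_i\sum_{j\in\mathcal C(i)}\varepsilon_j\Delta_j$ and $a_{t,i}=1-\kappa_t\hat\Delta_i$.
4. The server obtains $v_t=\sum_{i\in\mathcal S_t}a_{t,i}g_{t,i}$.
5. Update $\Delta_i\gets\Delta_i+A_{t,i}a_{t,i}-p$ for every $i$.

Return $\hat g=\frac1{Sr}\sum_tv_t$.

**Table 2.** Implementations of Algorithm 1. In the first three, the server keeps the tallies.

| Variant | $\mathcal C(i)$ | $n$ | Extra communication |
|---|---|---|---|
| Broadcast | bucket of $i$ | $1+N/m$ | the $m$ sums $\sum_j\varepsilon_j\Delta_j$, broadcast |
| Targeted | (bucket of $i$) $\cap\,\mathcal S_t$ | $1+S/m$ | the $m$ sums $\sum_j\varepsilon_j\Delta_j$, sent to the cohort |
| Upload | (bucket of $i$) $\cap\,\mathcal S_t$ | $1+S/m$ | the $m$ vectors $\sum_j\varepsilon_jg_{t,j}$, uploaded |
| Stateful | $\{i\}$ | $1$ | none |

In the upload variant, the cohort also sends $\sum_ig_{t,i}$, and the server forms $v_t$ as a linear combination. In the other variants, clients apply their own weights. Every upload is a sum over the cohort.

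FedTally takes gradient steps with these estimates, after a short warm start by minibatch SGD. The schedule is given in the proof of Theorem 2.

### 3.3 Reducing Sampling Error

With unit weights, each tally is a random walk whose final variance is about $pr$. This imbalance causes the sampling error. The feedback in Algorithm 1 reduces the final variance to at most $2n$. When $pr\gg n$, the weights are close to one on average, so the minibatch noise is barely amplified.

## 4 Convergence Analysis

Let $x^*$ minimise $F$, and let $G,\sigma>0$.

**Assumption 1** (Curvature). *Every $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth.*

**Assumption 2** (Heterogeneity). *$\frac1N\sum_i\|\nabla f_i(x^*)\|^2\le G^2$.*

**Assumption 3** (Gradient noise). *Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.*

**Assumption 4** (Initial distance). *$\|x^*\|\le G/\mu$.*

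Let $\mathcal E$ be the infimum, over stateless protocols, of the worst-case value of $\mathbb E\|\hat x-x^*\|^2$ under these assumptions.

**Theorem 1** (Lower bound for stateless protocols). *If $p\le\frac12$, $J\ge\ln N$ and $\Phi\ge1$, then*

$$\mu^2\mathcal E\ \ge\ \frac1{1+9/\sqrt N}\left[\frac N{G^2}+\frac{ST}{\sigma^2/K+\Gamma}\right]^{-1},\qquad \frac1\Gamma=\frac1{(1-p)G^2}+\frac{400K\omega}{\sigma^2}. \tag{1}$$

The hard losses are quadratics with Hessian $\mu I$ and Gaussian gradient noise. They satisfy the heterogeneity bound of [1] at every point.

The next two results use the following *large-population regime*. The constants $\mu,L,G,\sigma,K$ are fixed, the other parameters may vary with $N$, and

$$N\to\infty,\quad p\to0,\quad S\ge1,\quad J\ge\ln N,\quad M_u,M_b\ge2d\ell. \tag{2}$$

Here $\ell=\lceil c_0\ln(dNT)\rceil$ is the number of bits per transmitted number, and $c_0$ is a sufficiently large absolute constant.

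**Theorem 2** (Upload–download threshold). *In regime (2):*

*(a) If $\omega\to0$, then $\mu^2ST\,\mathcal E\to G^2+\sigma^2/K$.*

*(b) If $\omega/\ell\to\infty$, then $\mu^2ST\,\mathcal E\to\sigma^2/K$.*

*(c) If clients may keep state, the corresponding limit is $\sigma^2/K$ for every $\omega$. It suffices that each client remembers the rounds in which it took part.*

FedGBO with SGDm [1] broadcasts a model $x_t$ and momentum $\mathbf m_t$. Each client starts at $y_{i,0}=x_t$ and takes $K$ steps

$$y_{i,k+1}=y_{i,k}-\eta_t\big(\beta\mathbf m_t+(1-\beta)g_{i,k}\big),$$

where $g_{i,k}$ is a stochastic gradient at $y_{i,k}$. The server recovers the sum of these gradients from the sum of the final models, and sets

$$\tilde g_t=\frac1{SK}\sum_{i\in\mathcal S_t}\sum_{k<K}g_{i,k},\qquad \mathbf m_{t+1}=\beta\mathbf m_t+(1-\beta)\tilde g_t,\qquad x_{t+1}=x_t-K\eta_t\mathbf m_{t+1}. \tag{3}$$

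We normalise by the mean cohort size. When $|\mathcal S_t|=S$, (3) is exactly the model averaging of [1].

**Theorem 3** (FedGBO below the threshold). *In regime (2), suppose that $S\ln^2T=o(T)$, and fix $\beta\in[0,1)$. Number the rounds from $t_0=\lceil\ln T\rceil$, start with zero model and momentum, and take $\eta_t=1/(\mu Kt)$. The final model, projected onto the ball of radius $G/\mu$, satisfies*

$$\mu^2ST\,\mathbb E\|\hat x-x^*\|^2\le G^2+\sigma^2/K+o(1).$$

*If also $\omega\to0$, FedGBO is therefore asymptotically minimax among stateless protocols.*

These results have the following consequences and limits.

- **What a global optimiser can do:** Below the threshold, statelessness costs exactly the factor $1+KG^2/\sigma^2$ in the limit. Minibatch SGD also attains the constant in Theorem 2(a), so a better global optimiser can improve only lower-order terms of the worst-case error.
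- **Upload against download:** One bit of aggregated upload is worth about $1/(pd)$ broadcast bits. Spending extra bits on the broadcast is thus the better way to reach the threshold when $pd\gg1$, and the worse way when $pd\ll1$.
- **When statelessness is free:** Part (b) applies if $M_b\ge\ell N$, if $M_c\ge\ell S$, or if $M_u\ge\ell dS$. The last case corresponds to individual uploads. In particular, the separation in part (a) needs a population much larger than the number of broadcast bits.
- **An example:** Take $S=d=\sqrt N$, $T=N^{0.6}$, $M_u=M_b=2d\ell$ and $M_c=0$. Each client returns about $N^{0.1}$ times, yet Theorems 2(a) and 3 both apply.
- **Role of noise:** Theorem 1 gives $\Gamma\ge(1-p)G^2/2$ whenever $\omega\le\sigma^2/(400KG^2)$. It gives nothing for exact gradients, and we do not claim that this dependence on $\sigma$ is tight.

## 5 Conclusion

For strongly convex FL with noisy gradients and a large population, a single quantity $\omega$ decides whether communication can replace client state. Below the threshold, no server strategy improves on the leading constant of minibatch SGD, which FedGBO also attains over long enough runs. Above it, a sketch of the participation history recovers the stateful constant. We have not closed the logarithmic gap between the two regimes. Exact gradients, and repeated exchanges between the server and one cohort, also remain open.

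## Appendix A: Proof of Theorems

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Matrices carry the Frobenius norm, and $I_{\mathcal S}$ is the coordinate projection onto a set $\mathcal S$ of clients.

### A.1 The Lower Bound

For $\theta\in\mathbb R^{N\times d}$ with rows $\theta_i$ and $\|\theta\|^2\le NG^2$, put

$$f_i(x)=\frac\mu2\|x\|^2-\langle\theta_i,x\rangle .$$

Let the gradient noise be $\mathcal N(0,\sigma^2I/d)$. Then $\mu x^*=\frac1N\sum_i\theta_i$, and Assumptions 1–4 hold.

Wherever a gradient is queried, it is equivalent to an observation of $\theta_i$ in Gaussian noise. The mean of the $K$ observations in a visit is

$$Y_{t,i}=\theta_i+sZ_{t,i},\qquad s^2=\frac{\sigma^2}{Kd},$$

where $Z_{t,i}$ is standard Gaussian. Let $Z_t$ be the $N\times d$ matrix with these rows on $\mathcal S_t$ and zero rows elsewhere.

The deviations of the observations from their mean are independent of $(\theta,Y)$, so they count as internal randomness of the protocol. We will bound the average error under a prior on $\theta$. We may therefore fix all internal and shared randomness, so that $U_t$ is a function of $(t,b_t,c_t,\mathcal S_t,Y_t)$. Projecting the output, we may also assume that $\|\hat x\|\le G/\mu$.

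**Lemma 1** (A prior on the ball). *Let $D=Nd$ and $a=1+\sqrt D$. The density $\pi(\theta)\propto(1-\|\theta\|^2/(NG^2))_+^a$ is continuously differentiable. The second-moment matrix of $\nabla\ln\pi$ is $I_0$ times the identity, where $I_0\le(1+9/\sqrt N)\,d/G^2$.*

*Proof.* Differentiability holds because $a\ge2$, and isotropy follows from rotation invariance. The variable $u=\|\theta\|^2/(NG^2)$ has law $\mathrm{Beta}(D/2,a+1)$. Hence

$$I_0=\frac{4a^2}{DNG^2}\,\mathbb E\frac u{(1-u)^2}=\frac{4a^2}{DNG^2}\cdot\frac{(D/2)(D/2+a)}{a(a-1)}=\frac d{G^2}\Big(1+\frac1{\sqrt D}\Big)\Big(1+\frac2{\sqrt D}+\frac2D\Big).$$

The product of the two brackets is at most $1+9/\sqrt D$. ∎

**Lemma 2** (Information in one upload). *Let $Z\in\mathbb R^{N\times d}$ have independent standard Gaussian entries in the rows $\mathcal S$, and zeros elsewhere. Let $U$ be a function of $Z$ with at most $2^{M_u}$ values, and let $P$ be the orthogonal projection onto the span of $\mathbf 1_{\mathcal S}$. There is a matrix $H$ with*

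$$0\preceq H\preceq I_{\mathcal S}-P,\qquad \operatorname{tr}H\le2\ln2\cdot M_u/d,$$

*such that, for every $w\in\mathbb R^N$,*

$$\frac1d\,\mathbb E\big\|\mathbb E[Z^\top w\mid U]\big\|^2\le\|Pw\|^2+w^\top Hw. \tag{4}$$

*Proof.* The matrices $PZ$ and $Z'=(I_{\mathcal S}-P)Z$ are independent. Put $\Xi=\mathbb E[Z'\mid U,PZ]$ and $H=\mathbb E[\Xi\Xi^\top]/d$.

Conditioning on $PZ$ as well as $U$ can only increase the left side of (4). The conditional mean of $Z$ then becomes $PZ+\Xi$, and $\mathbb E[\Xi\mid PZ]=0$. This gives (4). Jensen's inequality gives $H\preceq\mathbb E[Z'Z'^\top]/d=I_{\mathcal S}-P$.

For the trace, as in [19], fix $PZ$. Consider a value of $U$ with conditional probability $q>0$, and let $z$ be the corresponding value of $\Xi$. Jensen's inequality gives

$$e^{\|z\|^2}\le q^{-1}\,\mathbb Ee^{\langle z,Z'\rangle}\le q^{-1}e^{\|z\|^2/2}.$$

So $\|z\|^2\le2\ln(1/q)$. Averaging bounds $\mathbb E\|\Xi\|^2$ by twice the conditional entropy of $U$, which is at most $2M_u\ln2$. ∎

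In round $t$, Lemma 2 supplies a matrix $H_t=H(t,\theta,b_t,c_t,\mathcal S_t)$. Define the participation imbalance of all the *other* rounds by

$$\xi_{t,i}=\sum_{t'\ne t}(A_{t',i}-p).$$

**Lemma 3** (Steering an upload by downloads). *Under the hypotheses of Theorem 1, $\mathbb E[\xi_t^\top H_t\xi_t]\le93J\Phi$.*

*Proof.* Fix $t$ and $\theta$, and omit them from $H$. For each broadcast $b$, define

$$\phi_b(v)=\Big(\mathbb E_{\mathcal S}\max_c\,v^\top H(b,c,\mathcal S)\,v\Big)^{1/2},\qquad \Psi(v)=\max_b\phi_b(v)^2,$$

where $\mathcal S$ is a fresh cohort. The pair $(b_t,\xi_t)$ is independent of $\mathcal S_t$. Therefore

$$\mathbb E[\xi_t^\top H_t\xi_t]\le\mathbb E\,\phi_{b_t}(\xi_t)^2\le\mathbb E\Psi(\xi_t). \tag{5}$$

Each $\phi_b$ is a seminorm, and $\phi_b(v)^2\le\mathbb E\|I_{\mathcal S}v\|^2=p\|v\|^2$. Thus $\phi_b$ is $\sqrt p$-Lipschitz, and $\Psi$ is convex and homogeneous of degree two.

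We first bound $\mathbb E\Psi(g)$ for a standard Gaussian vector $g$. Gaussian concentration [25, Theorem 5.6] states that an $l$-Lipschitz function $\psi$ satisfies $\mathbb P(\psi(g)>\mathbb E\psi(g)+u)\le e^{-u^2/(2l^2)}$ for $u>0$. For $2^M$ nonnegative $l$-Lipschitz functions, a union bound and integration give

$$\Big\|\max_k\psi_k(g)\Big\|_{L^2}\le\max_k\mathbb E\psi_k(g)+l\sqrt{2M\ln2+2}.$$

Apply this first to the 1-Lipschitz functions $\|H(b,c,\mathcal S)^{1/2}g\|$, indexed by $c$, whose means are at most $\sqrt{\operatorname{tr}H}$. Averaging over $\mathcal S$ bounds $\|\phi_b(g)\|_{L^2}$. Then apply it to the functions $\phi_b$. We obtain

$$\sqrt{\mathbb E\Psi(g)}\le\sqrt{2\ln2\cdot M_u/d}+\sqrt{2M_c\ln2+2}+\sqrt{p(2M_b\ln2+2)}.$$

Hence $\mathbb E\Psi(g)\le6\Phi\ln2+9\le13.2\,\Phi$.

It remains to compare $\xi_t$ with $g$. Let $A'$ be an independent copy of $A$, and put $n_i=\sum_{t'\ne t}|A_{t',i}-A'_{t',i}|$. By Jensen's inequality, none of the following successive changes decreases the expectation of $\Psi$:

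1. Replace each $A_{t',i}-p$ by $A_{t',i}-A'_{t',i}$. Given their absolute values, these differences have independent uniform signs.
2. Replace each sign by an independent $\mathcal N(0,\pi/2)$ variable, whose absolute value has mean one.
3. Add independent Gaussian noise to raise the conditional variance of every coordinate to $\frac\pi2\max_in_i$.

Thus $\mathbb E\Psi(\xi_t)\le\frac\pi2\,\mathbb E[\max_in_i]\,\mathbb E\Psi(g)$. Each $n_i$ is binomial with mean at most $2J$, so

$$\mathbb E\max_in_i\le\ln\sum_i\mathbb Ee^{n_i}\le\ln N+2(e-1)J\le4.44J.$$

Together with (5), these bounds prove the lemma. ∎

**Proof of Theorem 1.** For $\lambda\in[0,1]$, define the test direction

$$w_i=1-\frac\lambda{1-p}\sum_t(A_{t,i}-p).$$

It satisfies

$$\mathbb Ew_i=1,\qquad \mathbb E\|w\|^2=N+\frac{\lambda^2ST}{1-p},\qquad w_i=1-\lambda-\frac{\lambda\,\xi_{t,i}}{1-p}\quad\text{for }i\in\mathcal S_t. \tag{6}$$

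Moving $\theta$ along $w$ shifts the minimiser. For $\lambda=1$, however, each cohort sees only a mean-zero pattern determined by the other rounds.

Given the cohorts, the joint density of $(\theta,Y)$ is proportional to $\pi(\theta)\prod_{t}\prod_{i\in\mathcal S_t}\exp(-\|Y_{t,i}-\theta_i\|^2/(2s^2))$. Its logarithmic derivatives in the directions $we_j^\top$, for $j=1,\dots,d$, form the vector

$$\Lambda=(\nabla\ln\pi(\theta))^\top w+\frac1s\sum_tZ_t^\top w.$$

With the cohorts and $Y$ fixed, $\hat x$ is constant, while $\mu x_j^*$ has derivative $\frac1N\sum_iw_i$ in the direction $we_j^\top$. The density is continuously differentiable and compactly supported in $\theta$. Integration by parts therefore gives

$$\mathbb E\langle\mu(\hat x-x^*),\Lambda\rangle=d.$$

Let $\mathcal G_t$ be generated by $\theta$, all $T$ cohorts, and $U_1,\dots,U_t$. The error $\hat x-x^*$ is $\mathcal G_T$-measurable, so Cauchy–Schwarz gives

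$$d^2\le\mu^2\,\mathbb E\|\hat x-x^*\|^2\cdot\mathbb E\big\|\mathbb E[\Lambda\mid\mathcal G_T]\big\|^2. \tag{7}$$

Uploads after round $t$ depend only on $\mathcal G_t$ and on fresh noise. Hence $\mathbb E[Z_t\mid\mathcal G_T]=\mathbb E[Z_t\mid\mathcal G_t]$. These conditional means are martingale differences, and $w$ is $\mathcal G_0$-measurable and independent of $\theta$. By Lemma 1,

$$\mathbb E\big\|\mathbb E[\Lambda\mid\mathcal G_T]\big\|^2=dI_0\,\mathbb E\|w\|^2+\frac{Kd}{\sigma^2}\sum_t\mathbb E\big\|\mathbb E[Z_t^\top w\mid\mathcal G_t]\big\|^2. \tag{8}$$

Apply Lemma 2 conditionally on $\mathcal G_{t-1}$, with projection $P_t$. The coordinates of $\xi_t$ are independent, centred, and independent of $\mathcal S_t$. So (6) gives

$$\mathbb E\|P_tw\|^2\le(1-\lambda)^2S+2\lambda^2J.$$

The matrix $H_t$ annihilates every vector that is constant on $\mathcal S_t$. By (6) and Lemma 3,

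$$\mathbb E[w^\top H_tw]=\frac{\lambda^2}{(1-p)^2}\,\mathbb E[\xi_t^\top H_t\xi_t]\le372\lambda^2J\Phi.$$

Since $J\le J\Phi=S\omega$, the right side of (8) is at most

$$d^2\Big(1+\frac9{\sqrt N}\Big)\left[\frac N{G^2}+ST\Big(\frac{\lambda^2}\Gamma+\frac{(1-\lambda)^2}{\sigma^2/K}\Big)\right].$$

Take $\lambda=\Gamma/(\Gamma+\sigma^2/K)$ and use (7). The worst-case error is at least the average error under $\pi$, which proves (1). ∎

For stateful clients, take $\lambda=0$ and apply Cauchy–Schwarz to $\Lambda$ itself. This uses only that $\hat x$ is a function of the cohorts and $Y$. It gives (1) with $\Gamma$ replaced by zero.

### A.2 The Upper Bounds

Dividing the losses by $\mu$, we assume that $\mu=1$. Put $\nu^2=G^2+\sigma^2/K$. Assumptions 1 and 2 give

$$G(x):=\Big(\frac1N\sum_i\|\nabla f_i(x)\|^2\Big)^{1/2}\le G+L\|x-x^*\|. \tag{9}$$

We work with real-valued messages first, and treat rounding at the end.

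**Lemma 4** (Variance of Algorithm 1). *Let $p\le\frac12$ and $\delta=2n/(pr)$. In every variant, $\hat g$ is unbiased for $\nabla F(x)$, and*

$$\mathbb E\|\hat g-\nabla F(x)\|^2\le\frac1{Sr}\left[\delta\,G(x)^2+\frac{\sigma^2}K\big(1+2\delta\ln(1+1/\delta)\big)\right].$$

*Proof.* We show by induction that, before round $t$,

$$\mathbb E\Delta_i=0,\qquad \mathbb E[\Delta_i\Delta_j]=0\ \ (i\ne j),\qquad \mathbb E\Delta_i^2\le h_t.$$

These hold initially. Omitting $t$, the update is

$$\Delta_i'=(\Delta_i-\kappa A_i\hat\Delta_i)+(A_i-p).$$

The cohort and the signs are independent of the current tallies. Averaging $A_i\hat\Delta_i$ over the signs gives $A_i\Delta_i$. So the means remain zero, and each first bracket is uncorrelated with every $A_j-p$.

For $i\ne j$, the product $\varepsilon_i\varepsilon_k\varepsilon_j\varepsilon_l$ has nonzero mean only when $\{k,l\}=\{i,j\}$. Hence $\mathbb E[\Delta_i'\Delta_j']$ is a constant multiple of $\mathbb E[\Delta_i\Delta_j]$, which is zero.

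By Table 2, the mean size of $\mathcal C(i)$ given $A_i=1$ is at most $n$. Averaging over the signs gives $\mathbb E[A_i\hat\Delta_i^2]\le pnh_t$. Since $\kappa n\le1$ and $2p\kappa\le1$,

$$\mathbb E\Delta_i'^2\le(1-2p\kappa+pn\kappa^2)h_t+p\le(1-p\kappa)h_t+p=h_{t+1}.$$

This completes the induction. The final tallies have variance at most $h_r=2n$, and

$$Sr\big(\hat g-\nabla F(x)\big)=\sum_i\Delta_i\nabla f_i(x)+\sum_{t,i}A_{t,i}a_{t,i}\big(g_{t,i}-\nabla f_i(x)\big).$$

The weights depend only on the cohorts and signs, so the two sums are centred and uncorrelated. The first has second moment at most $2nNG(x)^2=Sr\delta G(x)^2$.

For the second, $\mathbb E[A_{t,i}a_{t,i}^2]\le p(1+4n/h_t)$, and

$$\sum_{t<r}\frac p{h_t}\le\ln\frac{h_0}{h_r}=\ln(1+1/\delta).$$

Its second moment is therefore at most $\frac{\sigma^2}KN\big(pr+4n\ln(1+1/\delta)\big)$. Dividing by $(Sr)^2$ proves the lemma. ∎

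The next lemma is the classical recursion for SGD with step size $1/k$, with its leading constant retained.

**Lemma 5** (SGD with perturbations). *For $k\ge k_0\ge1$, let $z_{k+1}=z_k-\alpha_k\hat g_k+e_k$, where $\alpha_k\ge0$ and $1/k-C/k^2\le\alpha_k\le1/k$. Given the past, let $\hat g_k$ have mean $\nabla F(z_k)$ and variance at most $(\sqrt V+L\|z_k-x^*\|)^2$. Then $\rho_k=\|z_k-x^*\|_{L^2}$ satisfies*

$$k\rho_k\le\Big(1+\frac{C'}{\sqrt{k_0}}\Big)\Big(\sqrt{k_0^2\rho_{k_0}^2+kV}+\sum_{j=k_0}^{k-1}(j+1)\|e_j\|_{L^2}\Big),$$

*where $C'$ depends only on $C$ and $L$.*

*Proof.* For any $\alpha\ge0$, strong convexity and smoothness give

$$\mathbb E\|z_k-x^*-\alpha\hat g_k\|^2\le(1-2\alpha+L^2\alpha^2)\rho_k^2+\alpha^2(\sqrt V+L\rho_k)^2. \tag{10}$$

Take $\alpha=\alpha_k$ and multiply by $(k+1)^2$. Use $(1+1/k)^2(1-2/k)\le1$ and $(a+b)^2\le(1+k^{-1/2})a^2+(1+k^{1/2})b^2$. For $u_k=k\rho_k$, this yields

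$$u_{k+1}\le\sqrt{(1+C_1k^{-3/2})u_k^2+V'}+(k+1)\|e_k\|_{L^2},\qquad V'=(1+C_1k_0^{-1/2})V,$$

where $C_1$ depends only on $C$ and $L$. Divide $u_k$ by $\prod_{k_0\le j<k}(1+C_1j^{-3/2})^{1/2}$, which is $1+O(k_0^{-1/2})$. The claim follows by induction, because $\sqrt{(a+b)^2+V'}\le\sqrt{a^2+V'}+b$ for $a,b\ge0$. ∎

**Proof of Theorem 2.** The lower bounds follow from Appendix A.1, since $ST/N=J\to\infty$. We prove the upper bounds.

*(a)* Let $g_i$ be the mean of $K$ stochastic gradients of $f_i$ at $x$. The one-round estimate $\frac1S\sum_{i\in\mathcal S_t}g_i$ is unbiased, with variance at most $(G(x)^2+\sigma^2/K)/S$. By (9), it meets the variance condition of Lemma 5 with $V=\nu^2/S$.

Start at zero and take $T_0=\lceil3L^2\ln N\rceil$ steps of size $\alpha=1/(3L^2)$. By (10), each step gives $\rho_{k+1}^2\le(1-\alpha)\rho_k^2+2\alpha^2V$. The resulting mean squared error is $O(1/S)$. Moreover $T_0=o(T)$, because $T\ge(\ln N)/p$.

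Next take $T_1\to\infty$ steps of size $1/k$, starting from $k_0=\lceil T_1^{1/4}\rceil$. Lemma 5 bounds the mean squared error by

$$(1+o(1))\,\frac{\nu^2}{ST_1}. \tag{11}$$

Choosing $T_1=T-T_0$ proves (a).

*(b)* Use the variant corresponding to the largest term of $\Phi$. Take $m=\lfloor M_u/(2d\ell)\rfloor$ for the upload variant, $m=\lfloor M_b/(2\ell)\rfloor$ for the broadcast variant, or $m=\lfloor M_c/\ell\rfloor$ for the targeted variant. These choices fit the budgets, including the model and the plain upload.

The largest term is at least $\max\{\Phi/3,2\ell\}$. In each case, therefore, $n\le1+12\ell S/\Phi$, and

$$\frac nJ\le\frac1J+\frac{12\ell}\omega\to0.$$

Choose integers $q\to\infty$ with $q^2n/J\to0$. Run the method of part (a) with $T_1=\lfloor T/q\rfloor$. By (11), this warm start has mean squared error $O(q/(ST))$.

Then take $q^2$ steps of size $1/k$, starting from $k_0=q$. Each step uses Algorithm 1 with

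$$r=\big\lfloor(T-T_0-T_1)/q^2\big\rfloor=(1-o(1))\,T/q^2.$$

Here $\delta\to0$. By Lemma 4 and (9), Lemma 5 applies with $V=(\sigma^2/K+o(1))\,q^2/(ST)$. The final mean squared error is at most

$$(1+o(1))\Big(\frac{O(q/(ST))}{q^2}+\frac V{q^2}\Big)=\frac{\sigma^2/K+o(1)}{ST}.$$

*(c)* Use the same schedule with the stateful variant, for which $n/J=1/J\to0$. A client's tally is then determined by its own participation history. ∎

**Proof of Theorem 3.** Constants below may depend on $\beta$ and on the fixed problem constants, but not on $t$ or $t_0$. Put

$$\tau_t=\sum_{j\ge0}\frac{\beta^{j+1}}{t+j},\qquad z_t=x_t-\tau_t\mathbf m_t,\qquad\rho_t=\|z_t-x^*\|_{L^2}.$$

Since $\tau_t=\beta(1/t+\tau_{t+1})$, equation (3) gives

$$z_{t+1}=z_t-\alpha_t\tilde g_t,\qquad\alpha_t=(1-\beta)\sum_{j\ge0}\frac{\beta^j}{t+j}\in\Big[\frac1t-\frac C{t^2},\ \frac1t\Big].$$

Put $\bar\rho=2\nu+1$ and $\bar m=2L\bar\rho+\nu+1$. We show by induction that $\rho_t\le\bar\rho$ and $\|\mathbf m_t\|_{L^2}\le\bar m$ when $t_0$ is large. Both bounds hold at $t_0$.

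Define the local trajectories of round $t$ for all clients, independently of $\mathcal S_t$. Let $D_k^2=\frac1N\sum_i\mathbb E\|y_{i,k}-z_t\|^2$. The induction hypothesis gives $D_0\le\tau_t\bar m$ and

$$D_{k+1}\le D_k+\frac1{Kt}\big(\bar m+\sigma+G+L\bar\rho+LD_k\big).$$

Hence $D_k=O(1/t)$ for all $k\le K$.

For any vectors $v_i$ independent of the cohort, $S\ge1$ implies

$$\mathbb E\Big\|\frac1S\sum_{i\in\mathcal S_t}v_i\Big\|^2\le\frac2N\sum_i\mathbb E\|v_i\|^2.$$

So the drift term

$$B_t=\frac1{SK}\sum_{i\in\mathcal S_t}\sum_{k<K}\big(\nabla f_i(y_{i,k})-\nabla f_i(z_t)\big)$$

has $\|B_t\|_{L^2}=O(1/t)$. Given the past, $\tilde g_t-B_t$ has mean $\nabla F(z_t)$ and variance at most $(G(z_t)^2+\sigma^2/K)/S$.

Apply Lemma 5 with $V=\nu^2/S$ and $e_t=-\alpha_tB_t$, whose norm is $O(1/t^2)$. It gives

$$\rho_{t+1}\le(1+o(1))\big(G+\nu+O(1/t_0)\big)\le\bar\rho.$$

Also $\|\tilde g_t\|_{L^2}\le2L\bar\rho+\nu+O(1/t_0)\le\bar m$, so $\|\mathbf m_{t+1}\|_{L^2}\le\bar m$. This completes the induction.

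At $t=t_0+T$, Lemma 5 now gives

$$\rho_t\le(1+o(1))\frac\nu{\sqrt{ST}}+O\Big(\frac{\ln T}T\Big).$$

Finally, $\|x_t-z_t\|_{L^2}=O(1/T)$. The assumption $S\ln^2T=o(T)$ makes both remainders negligible. ∎

**Finite precision.** Let $Q=(dNT)^c$ for a large absolute constant $c$. Round every transmitted real number to a multiple of $1/Q$. The server keeps its iterates exactly, and updates the tallies with the unrounded weights.

While the mean squared error of the iterates is $O(1)$, all weights, bucket sums, gradients and uploads above have $L^2$ norm polynomial in $dNT$. Each rounding error is multiplied by at most one of these random quantities, and by polynomial deterministic factors. Rounding a query point changes the mean gradient by at most $L\sqrt d/Q$, and the noise still satisfies Assumption 3.

For large $c$, rounding therefore adds to each step a vector of $L^2$ norm at most $(dNT)^{-5}$. This is covered by $e_k$ in Lemma 5, and is negligible in the contracting constant-step phase. By induction, the iterates keep $O(1)$ error and the limits above are unchanged.

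By Markov's inequality and a union bound, the probability that any transmitted number exceeds $Q$ in absolute value is at most $(dNT)^{-5}$. Truncate such numbers, and project the final output onto the ball of radius $G$. The exceptional event then contributes at most $4G^2(dNT)^{-5}=o(1/(ST))$ to the error. Thus $\ell=O(\ln(dNT))$ bits per number suffice for Theorems 2 and 3.
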